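\documentclass[a4paper,10pt,onecolumn]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\BB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Small-memory interpolatory algorithms for\\ set membership estimation under symmetric noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interpolatory estimator returns a parameter consistent with every measurement collected so far. This is usually achieved by storing the feasible set, whose description may grow linearly with the data. This paper shows that the feasible set need not be stored when the noise is symmetric. The measurement sets are arbitrary closed convex subsets of $\rr^n$ containing the true parameter, whose norm is at most a known $R$. Given the past, each set is assumed to have the same law as its reflection through that parameter. A one-pass randomized algorithm maintains a convex \emph{subset} of the feasible set which, with probability $1-\delta$, contains the true parameter at all times. It keeps $O(n\Lambda(n+\log(\Lambda/\delta)))$ measurement sets, where $\Lambda=\log(9R/\rho)$ and $\rho\le R$ is the radius of a feasible ball centered at the true parameter. Independence, persistent excitation and tight noise bounds are not required. Distributed projection algorithms remain asymptotically interpolatory when they use these subsets. If the two laws agree only within a known factor $\gamma$, the bound is multiplied by $\exp(O(n\log^2\gamma))$. Lower bounds, for estimators that store measurement sets and bits, show that without symmetry the memory must grow as a power of $R/\rho$ when $n\geq3$. They also show that $\log\gamma\approx n^{-1/2}$ is, up to logarithmic factors, the threshold for memory polynomial in $n$.
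\end{abstract}

\section{Introduction}
\label{sec:Intro}

Set membership estimation describes what measurements with bounded errors reveal about an unknown parameter~\cite{S68,BR71}. Each measurement confines the parameter to a set, and the intersection of these sets is the feasible set. An estimator which returns a point of the feasible set is called \emph{interpolatory}. In any norm, its worst-case error is at most twice the smallest possible one~\cite{TWW88,MV91}. Under stochastic bounded noise, it also inherits the fast rates at which the feasible set can shrink~\cite{LYCKW24,YN24,ZYO25}.

The price of interpolation is memory. Exact recursive methods keep all the non-redundant constraints~\cite{WP89}. Few constraints survive in some models, such as location models with uniform noise~\cite{MM22}, but in general all of them may do. The standard remedy is an outer approximation, by ellipsoids~\cite{FH82}, parallelotopes~\cite{VZ96}, or a selection of the constraints~\cite{CGV17,LSS25}. A point of an outer approximation may violate the measurements that were dropped. So may the estimates of methods which project on the latest measurement only~\cite{RG01}. One-pass linear programming is known to require a large memory in the worst case~\cite{CC07,AKZ19}.

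The same obstacle appears in networks. Farina, Garulli and Giannitrapani~\cite{FGG19} proved that agents which exchange only their estimates can converge to a point in the intersection of infinitely many convex measurement sets. In their algorithms, however, each agent projects on the intersection of \emph{all} its past sets. They point out that the methods are practical when this intersection is easy to store, and their example gives each agent one fixed regressor. This leaves a basic question. Can one find a point in the intersection of a stream of general convex sets, while forgetting almost all of them?

This paper gives a positive answer when the noise is symmetric. The idea is to replace outer approximations by an \emph{inner} approximation that still contains the true parameter. Symmetry makes it possible to maintain a confidence ellipsoid, and every measurement set which contains the ellipsoid is dropped for good. The sets which do not contain it carry enough statistical information to shrink it, even when their cuts are shallow. Hence there can be only a few of them. The following results are proved.
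\begin{itemize}
\item Suppose that the parameter has norm at most a known $R$ and that, given the past, the law of each measurement set is invariant under reflection through the parameter. Then, with high probability, exact interpolation at all times requires about $n^2\log(R/\rho)$ stored sets, where $\rho$ is the radius of a feasible ball centered at the parameter (Theorem~\ref{th:main}). If $\rho$ stays positive, the memory is finite over an infinite horizon. The algorithms of~\cite{FGG19} can be run with essentially this memory at each node (Theorem~\ref{th:net}).
\item In linear regression, the assumption covers conditionally symmetric noise with regressors generated in closed loop. It also covers \emph{arbitrary} bounded noise, if the sign of the regressor is drawn at random independently of the noise (Corollary~\ref{cor:lin}).
\item Symmetry up to a known factor $\gamma$ is enough, at the cost of a factor $\exp(O(n\log^2\gamma))$. Conversely, for $\gamma\le e$ and $n\log^2\gamma$ large, a memory $\exp(\Omega((n\log^2\gamma)^{1/3}))$ is necessary. With no symmetry, about $(R/32\rho)^{(n-2)/2}$ sets are necessary. These bounds concern estimators that store measurement sets and bits (Theorem~\ref{th:low}).
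\end{itemize}

Several ingredients come from earlier work. Noise symmetry is the basis of the confidence regions of~\cite{CCW15}, and it is used in~\cite{YN24} to bound the size of the feasible set. Randomized inputs are used against arbitrary noise in~\cite{G04}. The recursion below is related to the ellipsoid method~\cite{GLS88} and to the online Newton step~\cite{HAK07}. Its analysis uses exponential supermartingales, as in~\cite{APS11}, and a determinant count, as in~\cite{CMP16}. The lower bounds are reductions from the index problem~\cite{KNR99}, a route taken for other geometric streams in~\cite{AS15}. The new element is the use of symmetry to discard general convex constraints while still satisfying all of them.

Section~\ref{sec:PbForm} states the problem and the algorithms. Their memory and convergence are analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:application} treats linear regression and contains the lower bounds. Section~\ref{sec:conclusions} lists the questions that remain open.

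\section{Problem formulation}
\label{sec:PbForm}

\subsection{Preliminaries}

The Euclidean norm is denoted by $\norm{\cdot}$, the closed ball by $\BB(z,r)$, and the projection on a closed convex set $Z$ by $P_Z$. Logarithms are natural unless a base is shown. The support function of a set $M$ is $h_M(u)=\sup_{z\in M}u^\top z$. For $c\in\rr^n$ and a positive definite matrix $A$, let
$$
E(c,A)=\{z\in\rr^n:\ (z-c)^\top A(z-c)\le1\}.
$$

\begin{definition}[Depth and normal]
The \emph{depth} of a nonempty closed convex set $M$ with respect to $E(c,A)$ is
\begin{equation}
\label{eq:depth}
d(M)=\min\{h_M(u)-u^\top c:\ u^\top A^{-1}u=1\}.
\end{equation}
A minimizer, chosen by a fixed measurable rule, is called the \emph{normal} and is denoted by $u(M)$. \qed
\end{definition}

The minimum is attained because $h_M$ is lower semicontinuous, and it is finite unless $M=\rr^n$. Comparing support functions shows that
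\begin{equation}
\label{eq:contain}
E(c,A)\subseteq M\iff d(M)\ge1.
\end{equation}
We shall use Ville's inequality: a nonnegative supermartingale with initial value $1$ ever reaches the level $a>0$ with probability at most $1/a$.

\subsection{Set membership estimation}

Let $x\in\rr^n$ be the unknown parameter. Consider first a single stream of \emph{measurement sets} $M(1),M(2),\dots$, where $M(k)$ contains the parameters compatible with the $k$-th measurement and its error bound. The \emph{feasible set} at time $k$ and its limit are
$$
X(k)=\bigcap_{h=1}^kM(h),\qquad X=\bigcap_{k\ge1}X(k).
$$
The goal is to return a point of $X(k)$ at each time $k$.

\begin{definition}[Memory]
\label{def:mem}
An estimator has \emph{memory} $S$ if all that it keeps from one time to the next is a list of at most $S$ past measurement sets and at most $S$ bits. It may use the time index, independent random numbers and unlimited computation. \qed
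\end{definition}

\subsubsection{Selection algorithm}

The algorithm is given a bound $R$ on $\norm{x}$, a risk $\delta\in(0,1)$ and an asymmetry bound $\gamma\ge1$, which is defined in Assumption~\ref{ass:2} below. Symmetric noise corresponds to $\gamma=1$. Set
\begin{gather}
q=\max\{1,\,384\,n\log^2\gamma\},\qquad
p(d)=\min\Big\{1,\Big(\frac{\max\{2-d,0\}}{3}\Big)^{q}\Big\},\label{eq:p}\\
\frac1{\alpha_j}=640\Big(n+\log\frac{2j(j+1)}{\delta}\Big),\qquad j=1,2,\dots\label{eq:alpha}
\end{gather}
The algorithm maintains an ellipsoid $E(k)$. It starts from $c=0$ and $A=I/(4R^2)$, so that $E(0)=\BB(0,2R)$. At time $k$ it performs the following steps.
\begin{enumerate}
\item Compute the depth $d$ and the normal $u$ of $M(k)$ with respect to $E(k-1)=E(c,A)$. Draw $\xi(k)$ uniformly in $[0,1]$.
\item If $\xi(k)<p(d)$, perform an \emph{update}. If this is the $j$-th update, set $E(k)=E(c^+,A^+)$, where
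\begin{equation}
\label{eq:update}
c^+=c-\frac{8\alpha_j}{1+\alpha_j}A^{-1}u,\qquad
A^+=\frac{A+\alpha_juu^\top}{1+\alpha_j/(2n)}.
\end{equation}
Otherwise set $E(k)=E(k-1)$.
\item \emph{Retain} $M(k)$ if $d<1$ or if an update was performed. Otherwise discard it.
\end{enumerate}
The output is the \emph{inner feasible set}
\begin{equation}
\label{eq:Y}
Y(k)=\bigcap_{h=0}^kE(h)\ \cap\bigcap_{h\le k,\ M(h)\text{ retained}}M(h).
\end{equation}
Any point of $Y(k)$ can be used as an estimate. Let $S(k)$ and $T(k)$ be the numbers of retained sets and of updates up to time $k$. The ellipsoids can be rebuilt from the retained sets, if one bit per set records whether it caused an update. Hence the algorithm has memory $S(k)$ up to time $k$.

\subsubsection{Incremental and distributed algorithms}

Now let each node $i=1,\dots,N$ of a network receive its own stream $M_i(k)$. In this case $X(k)$ and $X$ denote the intersections over all the nodes. Each node runs the selection algorithm on its stream, with risk $\delta/N$, and obtains sets $Y_i(k)$. These replace the local feasible sets in the two schemes of~\cite{FGG19}. The incremental scheme becomes
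\begin{equation}
\label{eq:inc}
x_i(k+1)=P_{Y_i(k+1)}[x_{i-1}(k+1)],\qquad x_0(k+1)=x_N(k),
\end{equation}
and the distributed scheme, with weights $a_{ij}$, becomes
\begin{equation}
\label{eq:dis}
x_i(k+1)=P_{Y_i(k+1)}\Big[\sum_{j=1}^Na_{ij}x_j(k)\Big].
\end{equation}
The initial estimates are arbitrary. A node whose inner set becomes empty reports a failure.

\begin{remark}
The results of this paper concern memory. The only nontrivial operation in the selection algorithm is~\eqref{eq:depth}. It has a closed form for strips (see Section~\ref{sec:application}). For a polyhedron given by inequalities, it amounts to a scan of the inequalities if $c\in M$, and to a quadratic program otherwise. No bound on its cost is claimed for general convex sets.
\end{remark}

\section{Memory and convergence analysis}
\label{sec:analysis}

\subsection{Selection algorithm}

Let $\{\FF_k\}$ be a filtration such that $M(k)$ and $\xi(k)$ are $\FF_k$-measurable, and $\xi(k)$ is independent of $\FF_{k-1}$ and $M(k)$ jointly. The parameter $x$ is deterministic. The reflection of a set $M$ through $x$ is denoted by $M'=2x-M$.

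\begin{assumption}
\label{ass:1}
The sets $M(k)$ are closed, convex and contain $x$. Moreover, $\norm{x}\le R$. \qed
\end{assumption}

\begin{assumption}
\label{ass:2}
For every $k$ and every measurable family $\mathcal M$ of closed sets,
$$
\PP\big(M(k)\in\mathcal M\mid\FF_{k-1}\big)\le\gamma\,\PP\big(M(k)'\in\mathcal M\mid\FF_{k-1}\big)
$$
almost surely. \qed
\end{assumption}

Apart from this condition, the law of $M(k)$ is unknown and may depend in any way on the past, including the past estimates. The memory bound involves the quantities
\begin{equation}
\label{eq:rho}
\rho(k)=\max\{r\in[0,R]:\ \BB(x,r)\subseteq X(k)\},\qquad\Lambda(k)=\log\frac{9R}{\rho(k)},
\end{equation}
which the algorithm does not need to know.

The first lemma is the core of the analysis. Of two mirror sets, the one that cuts deeper into the ellipsoid is more likely to cause an update, and its normal points away from $x$. This yields a drift which is quadratic in the error along the normal.

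\begin{lemma}
\label{lem:drift}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Let $d$ and $u$ be computed at time $k$, and put $t=u^\top(x-c)$ and $b=1/(128n)$. On the event $x\in E(k-1)$,
$$
\EE\Big[p(d)\Big(t+\frac{t^2}8-b\Big)\ \Big|\ \FF_{k-1}\Big]\le0.
$$
\end{lemma}

\begin{proof}
Let $\psi(t)=t+t^2/8$ and let $f(M)=p(d)(\psi(t)-b)$, regarded as a function of the measurement set. Let $\nu$ be the conditional law of $M(k)$ and $\nu'$ that of $M(k)'$. Reflection is an involution, so $\nu\le\gamma\nu'$ and $\nu'\le\gamma\nu$. The density $\pi$ of $\nu$ with respect to $\nu+\nu'$ therefore satisfies $1/\gamma\le\pi(M')/\pi(M)\le\gamma$ almost everywhere, and
$$
\int f\,d\nu=\frac12\int\big[\pi(M)f(M)+\pi(M')f(M')\big]\,d(\nu+\nu').
$$
It suffices to show that the bracket is nonpositive.

Fix $M\ne\rr^n$, and use primes for the quantities associated with $M'$. Since $x\in E(c,A)$, one has $|t|,|t'|\le1$. Since $x\in M\cap M'$, one has $d,d'\ge-1$. Taking $-u$ in the definition of $d'$ gives
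$$
d'\le h_{M'}(-u)+u^\top c=h_M(u)-2u^\top x+u^\top c=d-2t.
$$
In the same way $d\le d'-2t'$. Without loss of generality, let $s=(d'-d)/2\ge0$. Then
\begin{equation}
\label{eq:ts}
t\le-s,\qquad t'\le s,\qquad 0\le s\le1.
\end{equation}
If $p(d)=0$, then also $p(d')=0$ and there is nothing to prove. Otherwise $0<2-d\le3$, and~\eqref{eq:p} gives $p(d')/p(d)\le e^{-2qs/3}$. With $g=\log\gamma$, it follows that
$$
\omega:=\frac{\pi(M')p(d')}{\pi(M)p(d)}\le e^{g-2qs/3},
\qquad
\frac{\omega-1}{\omega+1}\le\tanh\Big(\frac g2-\frac{qs}3\Big).
$$
The function $\psi$ is increasing on $[-1,1]$. By~\eqref{eq:ts}, the bracket divided by $\pi(M)p(d)(1+\omega)$ is at most
$$
\frac{\psi(-s)+\omega\psi(s)}{1+\omega}-b\le s\tanh\Big(\frac g2-\frac{qs}3\Big)+\frac{s^2}8-b.
$$
If $qs\ge3g$, the hyperbolic tangent is at most $-\tanh(s/6)\le-s/8$, and the right-hand side is negative. If $qs<3g$, the right-hand side is at most
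$$
\frac{sg}2+\frac{s^2}8-b\le\frac{3g^2}{2q}+\frac{9g^2}{8q^2}-b\le\frac{3g^2}q-b\le0,
$$
by the choice of $q$.
\end{proof}

\begin{lemma}
\label{lem:conf}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. With probability at least $1-\delta/2$, one has $x\in E(k)$ for all $k$.
\end{lemma}

\begin{proof}
Let $V_j$ be the value of $(x-c)^\top A(x-c)$ after the $j$-th update, so that $V_0\le1/4$. Let $t_j$ be the value of $t$ at that update. Since $(A+\alpha_juu^\top)A^{-1}u=(1+\alpha_j)u$, equation~\eqref{eq:update} gives
$$
\Big(1+\frac{\alpha_j}{2n}\Big)V_j=V_{j-1}+16\alpha_jt_j+\alpha_jt_j^2+\frac{64\alpha_j^2}{1+\alpha_j}.
$$
By~\eqref{eq:alpha}, $64\alpha_j^2\le\alpha_j/(10n)$. Moreover $16\alpha_jb=\alpha_j/(8n)$. Hence
\begin{equation}
\label{eq:D}
V_j\ge\frac12\quad\Longrightarrow\quad V_j-V_{j-1}\le D_j:=16\alpha_j\Big(t_j+\frac{t_j^2}{16}-b\Big).
\end{equation}

Let $\tau$ be the first time at which $x\notin E(\tau)$. For each $l\ge1$, define
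$$
W_l(k)=\exp\Big(\frac1{320\,\alpha_l}\sum_{j=l}^{T(\min\{k,\tau\})}D_j\Big),
$$
where an empty sum is zero. We claim that $W_l$ is a supermartingale. It can change at time $k$ only if $\tau\ge k$ and $j:=T(k-1)+1\ge l$, and both conditions are determined by $\FF_{k-1}$. In that case put $\sigma=\alpha_j/(20\alpha_l)\le1/20$ and $z=\sigma(t+t^2/16)$. Given $\FF_{k-1}$ and $M(k)$, the value of $W_l$ is multiplied by $e^{z-\sigma b}$ with probability $p(d)$, and is otherwise unchanged. Since $|t|\le1$, one has $|z|\le1$ and
$$
z^2\le\frac{\sigma}{20}\Big(\frac{17}{16}\Big)^2t^2\le\frac{\sigma t^2}{16}.
$$
Thus $e^z\le1+z+z^2\le1+\sigma\psi(t)$. Together with $e^{\sigma b}\ge1+\sigma b$, this gives
$$
e^{z-\sigma b}-1\le\sigma e^{-\sigma b}\big(\psi(t)-b\big).
$$
The claim follows from Lemma~\ref{lem:drift}.

Suppose now that $\tau<\infty$ and let $J=T(\tau)$, so that $V_J>1$. Let $l$ be the smallest index such that $V_j\ge1/2$ for all $l\le j\le J$. Then $l\ge1$ and $V_{l-1}<1/2$. By~\eqref{eq:D}, $\sum_{j=l}^JD_j>1/2$, and therefore
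$$
W_l(\tau)\ge\exp\Big(\frac1{640\,\alpha_l}\Big)\ge\frac{2l(l+1)}\delta.
$$
By Ville's inequality, $\PP(\tau<\infty)\le\sum_{l\ge1}\delta/(2l(l+1))=\delta/2$.
\end{proof}

The next lemma is deterministic. Each update reduces the volume of the ellipsoid, and an ellipsoid that is small compared with $\rho(k)$ is never updated.

\begin{lemma}
\label{lem:vol}
Let Assumption~\ref{ass:1} hold. If $x\in E(h)$ for all $h<k$ and $\rho(k)>0$, then
$$
T(k)\le C_0\,n\Lambda(k)\Big(n+\log\frac{\Lambda(k)}\delta\Big),
$$
where $C_0$ is a universal constant.
\end{lemma}

\begin{proof}
Write $\rho$, $\Lambda$, $T$ for their values at time $k$, and assume $T\ge1$. Let $A_j$ be the matrix after the $j$-th update. An update caused by a set $M$ requires $d<2$. Since $\BB(x,\rho)\subseteq M$,
$$
\rho\norm{u}\le h_M(u)-u^\top x=d-t\le3.
$$
Hence~\eqref{eq:update} gives
$$
\tr A_j\le\frac{\tr A_{j-1}+9\alpha_j/\rho^2}{1+\alpha_j/(2n)}.
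$$
Since $\tr A_0=n/(4R^2)\le18n/\rho^2$, induction shows that $\tr A_T\le18n/\rho^2$. By the inequality of arithmetic and geometric means,
$$
\log\frac{\det A_T}{\det A_0}\le n\log\frac{72R^2}{\rho^2}\le2n\Lambda.
$$
On the other hand, since $u^\top A^{-1}u=1$,
$$
\log\frac{\det A_j}{\det A_{j-1}}=\log(1+\alpha_j)-n\log\Big(1+\frac{\alpha_j}{2n}\Big)\ge\frac{\alpha_j}3.
$$
The $\alpha_j$ decrease, so $T\alpha_T\le6n\Lambda$. With $K=3840\,n\Lambda$, this implies
$$
T\le K\big(n+\log(4/\delta)+2\log T\big).
$$
Using $\log T\le T/(4K)+\log(4K)$, one obtains $T\le2K(n+\log(4/\delta)+2\log(4K))$. The bound follows because $\log n\le n$ and $\Lambda>2$.
\end{proof}

\begin{theorem}
\label{th:main}
Let Assumption~\ref{ass:1} hold. For every realization, the sets $Y(k)$ are closed, convex and nonincreasing, and $Y(k)\subseteq X(k)$. If Assumption~\ref{ass:2} also holds, then with probability at least $1-\delta$, simultaneously for all $k$,
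$$
x\in Y(k)
$$
and
\begin{equation}
\label{eq:main}
S(k)\le C\,e^{Cn\log^2\gamma}\;n\Lambda(k)\Big(n+\log\frac{\Lambda(k)}\delta\Big),
\end{equation}
where $C$ is a universal constant. The bound~\eqref{eq:main} is void when $\rho(k)=0$.
\end{theorem}

\begin{proof}
By~\eqref{eq:contain}, a discarded set $M(h)$ contains $E(h-1)$. Therefore
$$
Y(k)=X(k)\cap\bigcap_{h=0}^kE(h),
$$
which proves the first statement. On the event of Lemma~\ref{lem:conf}, this identity also gives $x\in Y(k)$, and Lemma~\ref{lem:vol} bounds $T(k)$ for all $k$.

It remains to compare $S(k)$ with $T(k)$. Let $\kappa=3^{-q}$ and
$$
U(k)=\exp\big(\kappa S(k)/2-T(k)\big).
$$
Condition on $\FF_{k-1}$ and $M(k)$. If $d\ge1$, the set is retained exactly when it causes an update, so $U$ does not increase. If $d<1$, the set is retained and causes an update with probability $p(d)\ge\kappa$. In this case the expected value of $U(k)/U(k-1)$ is at most
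$$
e^{\kappa/2}\big(1-\kappa(1-e^{-1})\big)\le1.
$$
Hence $U$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/2$,
$$
S(k)\le2\cdot3^q\big(T(k)+\log(2/\delta)\big)\qquad\text{for all }k.
$$
Together with~\eqref{eq:p} and Lemma~\ref{lem:vol}, this proves~\eqref{eq:main}.
\end{proof}

\begin{corollary}
\label{cor:finite}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold.
\begin{enumerate}
\item On the event of Theorem~\ref{th:main}, if $x$ is an interior point of $X$, only finitely many sets are ever retained. From some time on, $Y(k)$ is a fixed nonempty subset of $X$.
\item Let $0<\eta\le R$ and apply the algorithm to the sets $M(k)+\BB(0,\eta)$. With probability at least $1-\delta$, for all $k$, the set $Y(k)$ contains $x$, each of its points is within distance $\eta$ of every past measurement set, and~\eqref{eq:main} holds with $\Lambda=\log(9R/\eta)$.
\end{enumerate}
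\end{corollary}

\begin{proof}
In the first case $\Lambda(k)$ is bounded, and $Y(k)$ changes only when a set is retained. In the second case the enlarged sets satisfy both assumptions, since enlargement commutes with reflection, and they contain $\BB(x,\eta)$.
\end{proof}

\begin{remark}
The inclusion $Y(k)\subseteq X(k)$ does not depend on Assumption~\ref{ass:2}. If that assumption is wrong, the inner set may lose $x$ or become empty, and the memory may be large. The algorithm will nevertheless never return an estimate that violates a measurement.
\end{remark}

\subsection{Incremental and distributed algorithms}

The following assumption is needed only for the scheme~\eqref{eq:dis}.

\begin{assumption}
\label{ass:3}
The weights are nonnegative, with $a_{ii}>0$ and $\sum_ja_{ij}=1$ for all $i$. The directed graph with an edge $(j,i)$ whenever $a_{ij}>0$ is strongly connected. \qed
\end{assumption}

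The next result is Theorems~1 and~2 of~\cite{FGG19}, applied with the sets $Y_i(k)$ as measurement sets.

\begin{lemma}
\label{lem:FGG}
Let the sets $Y_i(k)$ be closed, convex and nonincreasing in $k$, and let $Y=\bigcap_{i,k}Y_i(k)$ be nonempty. Then all the sequences $\{x_i(k)\}$ generated by~\eqref{eq:inc} converge to a common point of $Y$. Under Assumption~\ref{ass:3}, the same holds for~\eqref{eq:dis}. \qed
\end{lemma}

\begin{theorem}
\label{th:net}
Let the stream of each node satisfy Assumptions~\ref{ass:1} and~\ref{ass:2}, with respect to its own filtration. Different streams may be dependent. With probability at least $1-\delta$, all the following statements hold.
\begin{enumerate}
\item At all times, the number $S_i(k)$ of sets retained by each node satisfies~\eqref{eq:main}, with $\delta/N$ in place of $\delta$.
\item The estimates generated by~\eqref{eq:inc} converge to a common point of $X$. Under Assumption~\ref{ass:3}, so do those generated by~\eqref{eq:dis}.
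\item Suppose instead that the nodes relay the constraints of their inner sets over an arbitrary time-varying directed graph, by forming
$$
Z_i(k)=Y_i(k)\cap\bigcap_{j\in\mathcal N_i(k)}Z_j(k-1),\qquad Z_i(0)=\BB(0,2R).
$$
Here $\mathcal N_i(k)$ consists of $i$ and the nodes from which $i$ receives a message at time $k$. Then $Z_i(k)$ contains $x$, and is contained in every set $M_j(h)$ from which a time-respecting path leads to node $i$ at time $k$. It is described by at most $1+2\sum_jS_j(k)$ measurement sets and ellipsoids.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:main} to each node and take a union bound. The feasible set of a node contains $X(k)$, so its radius~\eqref{eq:rho} is at least that of the network. This proves the first statement. On the same event, $x\in\bigcap_{i,k}Y_i(k)\subseteq X$, and Lemma~\ref{lem:FGG} gives the second one. Finally, induction on $k$ shows that $Z_i(k)$ is the intersection of the sets $Y_j(h)$ over all pairs $(j,h)$ from which a time-respecting path leads to $(i,k)$. Each of these sets contains $x$ and is contained in $M_j(h)$. Each retained set contributes at most two constraints to~\eqref{eq:Y}.
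\end{proof}

\begin{remark}
In~\eqref{eq:inc} and~\eqref{eq:dis} only estimates are transmitted. On a ring there is a further option: the nodes can pass along the state of a single selection algorithm. If the merged stream satisfies Assumption~\ref{ass:2}, Theorem~\ref{th:main} applies to it directly. The active node then holds an estimate consistent with all the measurements processed so far, and~\eqref{eq:main} bounds the number of sets retained in the \emph{whole} network, with no explicit dependence on $N$.
\end{remark}

\section{Application to linear regression models}
\label{sec:application}

\subsection{Symmetric noise and randomized regressors}

Consider the measurements
\begin{equation}
\label{eq:lin}
y(k)=\varphi(k)^\top x+w(k),\qquad|w(k)|\le\epsilon,
\end{equation}
with $\varphi(k)\ne0$. Each measurement set is a strip,
$$
M(k)=\{z\in\rr^n:\ |w(k)-\varphi(k)^\top(z-x)|\le\epsilon\}.
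$$
With $r=y(k)-\varphi(k)^\top c$ and $v=(\varphi(k)^\top A^{-1}\varphi(k))^{1/2}$, the depth and the normal are
$$
d=\frac{\epsilon-|r|}{v},\qquad u=-\operatorname{sgn}(r)\,\frac{\varphi(k)}{v},
$$
where $\operatorname{sgn}(0)=1$. If $A^{-1}$ is propagated, a step of the selection algorithm takes $O(n^2)$ arithmetic operations.

Reflecting the strip through $x$ amounts to changing the sign of $w(k)$, or equivalently that of $\varphi(k)$. Hence Assumption~\ref{ass:2} holds with $\gamma=1$ in each of the following cases.
\begin{itemize}
\item[(a)] Given $\FF_{k-1}$ and $\varphi(k)$, the law of $w(k)$ is symmetric. The regressor may depend on past outputs and estimates, as in closed-loop identification.
\item[(b)] $\varphi(k)=s(k)\bar\varphi(k)$, where $s(k)$ is a fair random sign independent of $(\FF_{k-1},\bar\varphi(k),w(k))$. The noise is otherwise arbitrary, and may be deterministic or biased.
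\end{itemize}
If the conditional density of $w(k)$ in case (a) satisfies only $f(w)\le\gamma f(-w)$, the assumption holds with that $\gamma$.

\begin{corollary}
\label{cor:lin}
Consider~\eqref{eq:lin} with $\norm{x}\le R$ and $\norm{\varphi(k)}\le1$, in case (a) or (b). With probability at least $1-\delta$, the selection algorithm provides at every time an estimate whose residuals on all the past data are at most $\epsilon$. It retains $O(n\Lambda(n+\log(\Lambda/\delta)))$ measurements up to time $k$, where $\Lambda$ can be chosen as follows.
\begin{enumerate}
\item If $|w(h)|\le\epsilon-\eta$ for all $h$ and some $\eta\in(0,R]$, possibly unknown, then $\Lambda=\log(9R/\eta)$, independently of $k$.
\item If the conditional density of each $w(h)$ given $\FF_{h-1}$ is at most $\bar f$, then $\Lambda=\log\big(9\max\{1,\,2R\bar fk(k+1)/\delta\}\big)$, outside an additional event of probability at most $\delta$.
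\end{enumerate}
\end{corollary}

\begin{proof}
One has $\rho(k)\ge\min\{R,\min_{h\le k}(\epsilon-|w(h)|)\}$. In the second case,
$$
\PP\Big(\epsilon-|w(h)|\le\frac{\delta}{2\bar fh(h+1)}\Big)\le\frac{\delta}{h(h+1)},
$$
and these probabilities sum to at most $\delta$. Both claims follow from Theorem~\ref{th:main}.
\end{proof}

Thus, for fixed $n$, $R$, $\bar f$ and $\delta$, the memory is $O(\log k\,\log\log k)$ for any symmetric noise with bounded density. It is finite whenever the error bound is not tight.

\subsection{Lower bounds}

The next result shows that neither the symmetry assumption nor the risk $\delta$ can be removed.

\begin{theorem}
\label{th:low}
Consider $m+1$ measurements of the form~\eqref{eq:lin}, with $n\ge3$, $\epsilon=1$, $R=2$ and deterministic regressors of norm at most $\sqrt2$. Suppose that an estimator with memory $S$ returns a point of $X(m+1)$ with probability at least $1-\delta$ on every instance of one of the following classes.
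\begin{enumerate}
\item[(i)] The errors are deterministic and $\rho(m+1)\ge\rho$. Here $\delta=1/4$, $0<\rho\le1/16$ and $m\le(16\rho)^{-(n-2)/2}$.
\item[(ii)] The errors are independent and symmetric, and $\rho(m+1)\ge\rho$. Here $\delta=2^{-m-3}$, and $\rho$ and $m$ are as in (i).
\item[(iii)] The errors are independent, Assumption~\ref{ass:2} holds with a given $\gamma\in(1,e]$, and $\rho(m+1)\ge n^{-1/2}$. Here $\delta=1/20$, and
$$
m=\Big\lfloor\exp\Big(\frac{(n\log^2\gamma)^{1/3}}{32}\Big)\Big\rfloor
$$
is assumed to be at least $20$.
\end{enumerate}
Then $S\log_2(4m+2)\ge m/6-1$.
\end{theorem}

\begin{proof}
The three cases share one construction. Fix unit vectors $v_1,\dots,v_m\in\rr^{n-1}$, outputs $y_1,\dots,y_m$ and a number $\Delta>0$, to be specified below. Given signs $\beta\in\{-1,1\}^m$ and an index $j\le m$, put $a=1+y_j+\Delta$. The first $m$ measurements have regressors $\varphi_i=(v_i,\beta_i)$ and outputs $y_i$. The last one has regressor $(v_j,0)$ and output $a+1-\Delta/2$. The true parameter is
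$$
x=(a\,v_j,\,-2\Delta\beta_j).
$$
The errors of measurements $j$ and $m+1$ are then $-(1-\Delta)$ and $1-\Delta/2$. If $z=(\bar z,z_n)$ is feasible, these two measurements give
$$
v_j^\top\bar z+\beta_jz_n\le a-\Delta,\qquad v_j^\top\bar z\ge a-\Delta/2.
$$
Hence $\beta_jz_n<0$, so that \emph{every feasible point reveals $\beta_j$}. If all the other errors are at most $1-\Delta$ in absolute value, then $\rho(m+1)\ge\Delta/2$.

Let $\beta$ and $j$ be independent and uniform. Let $\zeta$ collect $y_1,\dots,y_m$ and the random numbers of the estimator; it will be independent of $(\beta,j)$. Given $\zeta$, the memory after $m$ steps does not depend on $j$. It is specified by a message $Q$ consisting of at most $S$ pairs $(i,\beta_i)$ and at most $S$ bits. Thus $Q$ takes at most $2(4m+2)^S$ values. The final estimate is a function of $(Q,j,\zeta)$. We shall show that it is feasible with probability at least $3/4$. Then the independence of the $\beta_i$, Fano's inequality and the concavity of the binary entropy $H_2$ give, in bits,
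$$
1+S\log_2(4m+2)\ge I(\beta;Q\mid\zeta)\ge\sum_{i=1}^mI(\beta_i;Q\mid\zeta)\ge m\big(1-H_2(1/4)\big)\ge\frac m6,
$$
which is the claim.

\emph{Case (i).} Take $\Delta=2\rho$ and $y_i=0$ for $i\le m$. Consider a maximal family of unit vectors with $|v_i^\top v_l|\le1-4\Delta$ for $i\ne l$. The caps $\{v:\pm v^\top v_i>1-4\Delta\}$ cover the unit sphere of $\rr^{n-1}$. A cap of angular radius $\vartheta\le\pi/2$ has at most the area of a hemisphere of radius $\sin\vartheta$, and here $\sin^2\vartheta\le8\Delta$. Hence the family has at least $(8\Delta)^{-(n-2)/2}\ge m$ members, and we keep $m$ of them. For $i\ne j$,
$$
|\varphi_i^\top x|\le(1+\Delta)(1-4\Delta)+2\Delta\le1-\Delta.
$$
Moreover $\norm{x}\le2$. Every pair $(\beta,j)$ therefore defines an instance of class (i), and the estimate is feasible with probability at least $3/4$.

\emph{Case (ii).} Multiply each error of the previous instance by an independent fair sign. This gives an instance of class (ii), which produces the data of case (i) with probability at least $2^{-m-1}$. On those data the estimator fails with probability at most $2^{m+1}\delta=1/4$.

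\emph{Case (iii).} Take
$$
\Delta=2\sqrt{\frac{\log m}{n-1}},\qquad\lambda=4\log(20m).
$$
Since $m\ge20$, the definition of $m$ gives
$$
8\lambda\Delta\le128\sqrt{2/n}\,(\log m)^{3/2}\le\log\gamma.
$$
In particular, $2n^{-1/2}\le\Delta\le1/16$. By Hoeffding's inequality, two independent uniform vectors of $\{\pm(n-1)^{-1/2}\}^{n-1}$ have an inner product exceeding $\Delta$ in absolute value with probability at most $2/m^2$. Hence the $v_i$ can be chosen with $|v_i^\top v_l|\le\Delta$ for all $i\ne l$. Let $y_1,\dots,y_m$ be independent, with density $(\lambda/2)e^{-\lambda|y|}$.

Fix $\beta$, $j$ and a value of $y_j$ with $|y_j|\le1/4$. These determine $x$, and $\norm{x}\le2$. For $i\ne j$, the number $\mu_i=\varphi_i^\top x$ satisfies $|\mu_i|\le4\Delta\le1/4$. Define an instance with this parameter and independent errors, as follows. For $i\ne j$, the error has density proportional to $e^{-\lambda|w+\mu_i|}$ on $[-1/2,1/2]$. The ratio of its values at $w$ and $-w$ is at most $e^{2\lambda|\mu_i|}\le\gamma$. Errors $j$ and $m+1$ equal $\pm(1-\Delta)$ and $\pm(1-\Delta/2)$, with fair signs. This instance belongs to class (iii).

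With probability $1/4$, the two signs are those of the construction. Conditionally on this, the estimator succeeds with probability at least $1-4\delta=4/5$. The data then have exactly the law of the constructed data, given $y_j$ and given that $|y_i-\mu_i|\le1/2$ for all $i\ne j$. These conditions, and the condition $|y_j|\le1/4$, all hold whenever $\max_{i\le m}|y_i|\le1/4$. That event has probability at least $1-me^{-\lambda/4}=19/20$. Hence the estimate is feasible with probability at least $(19/20)(4/5)>3/4$.
\end{proof}

Case (i) should be compared with case (b) of Corollary~\ref{cor:lin}. For arbitrary bounded noise, randomizing the sign of the regressor reduces the memory from about $(16\rho)^{-(n-2)/2}$ to about $n^2\log(1/\rho)$. Case (ii) shows that a guarantee with $\delta=0$ is as costly as the worst case, even for symmetric noise. Case (iii) locates the tolerable asymmetry. For $R/\rho$ polynomial in $n$ and constant $\delta$, Theorem~\ref{th:main} gives memory polynomial in $n$ when $\log\gamma=O(\sqrt{\log n/n})$. By Theorem~\ref{th:low}, this is impossible when $\sqrt n\,\log\gamma/(\log n)^{3/2}\to\infty$.

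\begin{remark}
Theorem~\ref{th:main} cannot be obtained by removing redundant constraints. The first $m$ strips of case (i) are also the measurement sets generated by $x=0$ with zero noise. That stream is symmetric and has $\rho(m)\ge1/\sqrt2$, however large $m$ is. Its feasible set determines all the signs $\beta_j$, because its intersection with the last strip of the construction reveals $\beta_j$. Thus storing $X(m)$ requires $m$ bits, while the memory bound of the selection algorithm does not depend on $m$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

Under conditional symmetry, a point in the intersection of a stream of convex measurement sets can be found, with high probability, by keeping a number of sets that is nearly quadratic in the dimension and nearly logarithmic in $R/\rho$. The feasible set itself may be far too complex to store. The inner sets that make this possible are nested, so they remove the storage requirement of incremental and distributed projection algorithms. The lower bounds show that the gain is due to symmetry, and identify the amount of asymmetry that can be tolerated up to logarithmic factors.

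Some questions remain open. The numerical constants in~\eqref{eq:p} and~\eqref{eq:alpha} were chosen to keep the proofs short and are too conservative for direct use; no simulations are reported. For $\gamma>1$, the exponents $n\log^2\gamma$ and $(n\log^2\gamma)^{1/3}$ of the upper and lower bounds do not match. For $\gamma=1$, it is not known whether the factor $n^2$ is optimal, or whether $\Lambda(k)$ can always be replaced by a power of $\log k$. Finally, it would be useful to merge the inner sets of different nodes without the growth in $N$ that appears in the last statement of Theorem~\ref{th:net}.

\begin{thebibliography}{99}

\bibitem{S68} F. C. Schweppe, ``Recursive state estimation: unknown but bounded errors and system inputs,'' \emph{IEEE Trans. Automatic Control}, vol.~13, 1968.

\bibitem{BR71} D. P. Bertsekas and I. B. Rhodes, ``Recursive state estimation for a set-membership description of uncertainty,'' \emph{IEEE Trans. Automatic Control}, vol.~16, 1971.

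\bibitem{TWW88} J. F. Traub, G. W. Wasilkowski, and H. Wo\'zniakowski, \emph{Information-Based Complexity}. Academic Press, 1988.

\bibitem{MV91} M. Milanese and A. Vicino, ``Optimal estimation theory for dynamic systems with set membership uncertainty: an overview,'' \emph{Automatica}, vol.~27, 1991.

\bibitem{LYCKW24} Y. Li, J. Yu, L. Conger, T. Kargin, and A. Wierman, ``Learning the uncertainty sets of linear control systems via set membership: a non-asymptotic analysis,'' in \emph{Proc. ICML}, 2024.

\bibitem{YN24} Y. Yi and M. Neykov, ``Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise,'' \emph{Bernoulli}, vol.~30, 2024.

\bibitem{ZYO25} X. Zeng, J. Yu, and N. Ozay, ``System identification under bounded noise: optimal rates beyond least squares,'' arXiv:2503.16817, 2025.

\bibitem{WP89} E. Walter and H. Piet-Lahanier, ``Exact recursive polyhedral description of the feasible parameter set for bounded-error models,'' \emph{IEEE Trans. Automatic Control}, vol.~34, 1989.

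\bibitem{MM22} A. Marynych and I. Molchanov, ``Facial structure of strongly convex sets generated by random samples,'' \emph{Advances in Mathematics}, vol.~395, 2022.

\bibitem{FH82} E. Fogel and Y. F. Huang, ``On the value of information in system identification: bounded noise case,'' \emph{Automatica}, vol.~18, 1982.

\bibitem{VZ96} A. Vicino and G. Zappa, ``Sequential approximation of feasible parameter sets for identification with set membership uncertainty,'' \emph{IEEE Trans. Automatic Control}, vol.~41, 1996.

\bibitem{CGV17} M. Casini, A. Garulli, and A. Vicino, ``A linear programming approach to online set membership parameter estimation for linear regression models,'' \emph{Int. J. Adaptive Control and Signal Processing}, vol.~31, 2017.

\bibitem{LSS25} J. Li, D. Shi, and L. Shi, ``Online coreset selection for learning dynamic systems,'' arXiv:2506.22804, 2025.

\bibitem{RG01} S. Rangan and V. K. Goyal, ``Recursive consistent estimation with bounded noise,'' \emph{IEEE Trans. Information Theory}, vol.~47, 2001.

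\bibitem{CC07} T. M. Chan and E. Y. Chen, ``Multi-pass geometric algorithms,'' \emph{Discrete and Computational Geometry}, vol.~37, 2007.

\bibitem{AKZ19} S. Assadi, N. Karpov, and Q. Zhang, ``Distributed and streaming linear programming in low dimensions,'' in \emph{Proc. PODS}, 2019.

\bibitem{FGG19} F. Farina, A. Garulli, and A. Giannitrapani, ``Distributed interpolatory algorithms for set membership estimation,'' \emph{IEEE Trans. Automatic Control}, vol.~64, 2019 (arXiv version, April 2018).

\bibitem{CCW15} B. Cs. Cs\'aji, M. C. Campi, and E. Weyer, ``Sign-perturbed sums: a new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models,'' \emph{IEEE Trans. Signal Processing}, vol.~63, 2015.

\bibitem{G04} O. Granichin, ``Linear regression and filtering under nonstandard assumptions (arbitrary noise),'' \emph{IEEE Trans. Automatic Control}, vol.~49, 2004.

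\bibitem{GLS88} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HAK07} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Machine Learning}, vol.~69, 2007.

\bibitem{APS11} Y. Abbasi-Yadkori, D. P\'al, and Cs. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Proc. NIPS}, 2011.

\bibitem{CMP16} M. B. Cohen, C. Musco, and J. Pachocki, ``Online row sampling,'' in \emph{Proc. APPROX/RANDOM}, 2016.

\bibitem{KNR99} I. Kremer, N. Nisan, and D. Ron, ``On randomized one-round communication complexity,'' \emph{Computational Complexity}, vol.~8, 1999.

\bibitem{AS15} P. K. Agarwal and R. Sharathkumar, ``Streaming algorithms for extent problems in high dimensions,'' \emph{Algorithmica}, vol.~72, 2015.

\end{thebibliography}

\end{document}
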